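# A Short Proof of the Existence of Optimal Policies in Generalized Joint Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adelman and Klabjan (2005) proved that the generalized joint replenishment problem has a stationary policy that minimizes long-run average cost from every initial inventory. In their model, ordering costs are positive and monotone in the set of items ordered, and each item has a positive holding cost or a finite storage limit. Their proof rests on a duality theory for infinite linear programs. We prove the same theorem, under the same hypotheses, using only elementary estimates and convergent subsequences. The controller is paid at the optimal cost rate, and the policy is read off from the least capital she needs to stay solvent forever. When all storage limits are finite, strong duality follows as a consequence.

**MSC 2020 subject classification.** Primary: 90B05. Secondary: 90C40.

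**Keywords.** Deterministic inventory theory, existence of stationary policies, average cost, semi-Markov decision process, minimum initial credit.

## 1 Introduction

> *It is an important and fundamental question whether an optimal inventory policy exists …* –Sun (2004)

In the generalized joint replenishment problem, several items are consumed at constant rates and share the fixed cost of each delivery. Both storage and delivery sizes may be limited. The model covers classical joint replenishment as well as inventory routing. Federgruen and Zheng (1992) observed that the existence of an optimal policy was unknown even in the classical case. Hassin and Megiddo (1991) and Sun (2004) obtained existence results, for a single-item model and an uncapacitated multi-item model respectively, by joining finite horizon solutions.

Adelman and Klabjan (2005) settled the question with capacities, and showed that the optimal order can be taken to depend on the current inventory alone. They also showed that every cyclic schedule may be suboptimal, so one cannot simply search for a best cycle. Theirs is the only proof of the full theorem that we know, and it is the one cited in recent work (Ata et al., 2025).

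Their proof first modifies schedules to bound all inventories in advance. It next shows that states communicate at uniformly bounded cost and time. It then applies the strong duality and existence theorems for stochastic semi-Markov decision processes (SMDPs) from a companion paper, Klabjan and Adelman (2006), which extract a policy from an optimal measure.

The proof given here needs no inventory bound, no uniform communication estimate, no measures and no duality. Suppose that the controller earns income at a constant rate. We argue in three steps.

- If the income exceeds the optimal cost rate, a good schedule has a last moment of greatest debt. Restarted there, it needs no capital. A limit of such schedules needs no capital at the optimal rate itself.
- That limiting schedule can be joined from any state, so every state needs only finite capital.
- The first order of a schedule that needs the least capital leaves enough capital for the next state. Placing such an order in every state is an optimal stationary policy.

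Unlimited storage is handled by a change in accounting that leaves all average costs unchanged. The only advanced result we cite for the main theorem is a standard selection theorem. It serves solely to make the policy Borel measurable, which the original statement does not require.

Several ingredients are borrowed. The least capital is the *minimum initial credit* of energy games, whose connection with average costs on finite graphs is well known (Bouyer et al., 2008; Brim et al., 2011). Restarting at an extreme partial sum is the idea behind the cycle lemma of Dvoretzky and Motzkin (1947). Our first step is a control version of a lemma of Peres (1988), which Ralston (2009) proved by elementary means. The optimality inequality that we reach is usually derived by letting a discount rate vanish (Schäl, 1993; Feinberg et al., 2012). Postponing orders until a stockout comes from Adelman (2003), and connecting states through zero inventory comes from Adelman and Klabjan (2005). We prove the versions we need. Our contribution is to combine these ideas, with the change in accounting, into a short proof.

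### 1.1 Solvency and the Classical EOQ Problem

Consider one item with demand rate $\lambda$, holding cost $h>0$ and ordering cost $C$. With income at rate $\gamma$, ordering $a$ units at a stockout causes a net outlay, up to the next stockout, of

$$C+\frac{h}{2\lambda}a^2-\frac{\gamma a}{\lambda}.$$

If $\gamma<\sqrt{2\lambda Ch}$, this is bounded below by a positive constant, and any initial capital runs out. If $\gamma=\sqrt{2\lambda Ch}$, it equals $(h/2\lambda)(a-a^*)^2$, where $a^*=\sqrt{2\lambda C/h}$ is the economic order quantity (EOQ). The optimal cost rate is thus the smallest income on which the controller can survive, and the EOQ lets her do so with no capital. With several items, gains and losses may alternate, and the capital required depends on the state.

### 1.2 Outline

Section 2 states the problem and the theorem. Section 3 carries out the three steps for a general deterministic SMDP, and Section 4 applies the result to joint replenishment. Section 5, which the existence proof does not use, derives strong duality in the compact case.

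## 2 Problem Description

Let $\mathcal I$ be a finite set of items. Item $i$ has demand rate $\lambda_i\in(0,\infty)$, holding cost $h_i\in[0,\infty)$ and storage limit $\overline X_i\in(0,\infty]$. For each $i$ we assume that $h_i>0$ or $\overline X_i<\infty$. One order may contain at most $\overline A\in(0,\infty]$ units in total.

An order with support $I\subseteq\mathcal I$ has fixed cost $C_I\in(0,\infty)$, and $C_I\le C_{I'}$ whenever $I\subseteq I'$. As in Adelman and Klabjan (2005), positivity applies to every subset. In particular $C_\emptyset>0$, so the controller cannot stop the clock with free empty orders.

Define

$$X=\{x\in\mathbb R_+^{\mathcal I}:x\le\overline X\},\qquad A=\Big\{a\in\mathbb R_+^{\mathcal I}:\sum_i a_i\le\overline A\Big\},$$

$$K=\{(x,a)\in X\times A:x+a\le\overline X\}.$$

Let $H(x)=\sum_i h_ix_i^2/(2\lambda_i)$ be the cost of holding the stock $x$ until it is consumed. Each order is charged its fixed cost and all the holding cost that it adds:

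$$c(x,a)=C_{\operatorname{supp}(a)}+H(x+a)-H(x)=C_{\operatorname{supp}(a)}+\sum_i\frac{h_i}{2\lambda_i}(2a_ix_i+a_i^2).\tag{1}$$

A *schedule* from $x\in X$ is a sequence $\{(x_n,a_n,t_n)\}$ with $x_0=x$ and

$$(x_n,a_n)\in K,\qquad t_n\ge0,\qquad x_{n+1}=x_n+a_n-\lambda t_n\ge0 .$$

The control problem is

$$J^*(x)=\inf\ \limsup_{N\to\infty}\frac{\sum_{n<N}c(x_n,a_n)}{\sum_{n<N}t_n},\tag{2}$$

where the infimum runs over all infinite schedules from $x$. A positive number divided by zero is read as $+\infty$.

**Theorem 1** (Adelman and Klabjan, 2005). *There are a finite constant $J^*$ and a Borel function $f:X\to A$ with the following property. For every $x_0\in X$ we have $J^*(x_0)=J^*$, and the recursion*

$$a_n=f(x_n),\qquad t_n=\min_{i\in\mathcal I}\frac{x_{i,n}+a_{i,n}}{\lambda_i},\qquad x_{n+1}=x_n+a_n-\lambda t_n\tag{3}$$

*defines a schedule that attains the infimum in (2).*

## 3 A General Deterministic SMDP

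### 3.1 Formulation

In this section $X$ and $A$ are any metric spaces in which bounded sequences have convergent subsequences, such as closed subsets of Euclidean spaces. The admissible state-action pairs form a set $K\subseteq X\times A$, and every state has an admissible action. A pair $(x,a)\in K$ has a cost $c(x,a)\in[0,\infty)$, a duration $\tau(x,a)\in[0,\infty)$ and a successor state $s(x,a)\in X$.

A *trajectory* is an infinite sequence of pairs $(x_n,a_n)\in K$ with $x_{n+1}=s(x_n,a_n)$. A *path* is a finite, possibly empty, sequence of this kind. Along a trajectory we write

$$S_N=\sum_{n<N}c(x_n,a_n),\qquad T_N=\sum_{n<N}\tau(x_n,a_n),$$

and call $\limsup_N S_N/T_N$ its *average cost*. Let $\rho$ be the infimum of the average cost over all trajectories from all states. The net outlay of one step at income rate $\gamma\in\mathbb R$ is

$$r_\gamma(x,a)=c(x,a)-\gamma\tau(x,a).$$

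**Assumption A1.** *$K$ is closed, $s$ and $\tau$ are continuous, $c$ is lower semicontinuous, and $c+\tau\ge\epsilon$ for some $\epsilon>0$.*

**Assumption A2.** *For every $\gamma$, a sequence $(x^k,a^k)$ in $K$ is bounded whenever $x^k$ is bounded and $r_\gamma(x^k,a^k)$ is bounded above.*

**Assumption A3.** *For every $\gamma$, the set $\{(x,a)\in K:r_\gamma(x,a)<0\}$ is bounded.*

**Assumption A4.** *For every $x\in X$ and $y\in s(K)$, some path leads from $x$ to $y$.*

**Assumption A5.** *$\rho<\infty$.*

By A1 we have $S_N+T_N\ge\epsilon N$. Hence, for constants $\beta\ge0$ and $b$,

$$S_N\le\beta T_N+b\ \text{ for all large }N\quad\Longrightarrow\quad T_N\to\infty.\tag{4}$$

### 3.2 Solvency and Existence

**Definition 1.** *A triple $(\gamma,x,b)\in\mathbb R\times X\times\mathbb R$ is* **solvent** *if some trajectory from $x$, called a* **witness**, *satisfies*

$$\sum_{n<N}r_\gamma(x_n,a_n)\le b\qquad\text{for every }N\ge0.\tag{5}$$

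Here $b$ is the initial capital. The case $N=0$ shows that $b\ge0$.

**Lemma 1.** *Under A1 and A2, the set of solvent triples is closed.*

*Proof.* Let solvent triples $(\gamma^k,x^k,b^k)$ converge to $(\gamma,x,b)$, and choose witnesses $\{(x_n^k,a_n^k)\}_n$. Put $\bar\gamma=\sup_k\gamma^k$. Note that $r_\gamma(x,a)$ is jointly lower semicontinuous in $(\gamma,x,a)$.

Fix $n\ge0$, and suppose that along some subsequence $(x_m^k,a_m^k)$ converges for every $m<n$. The limits lie in $K$. Along that subsequence $x_n^k$ also converges, by hypothesis if $n=0$ and by continuity of $s$ otherwise. Moreover,

$$r_{\bar\gamma}(x_n^k,a_n^k)\le r_{\gamma^k}(x_n^k,a_n^k)\le b^k-\sum_{m<n}r_{\gamma^k}(x_m^k,a_m^k),$$

and the right side is bounded above by lower semicontinuity. By A2, $(x_n^k,a_n^k)$ converges along a further subsequence.

By induction and a diagonal choice, there is one subsequence along which $(x_n^k,a_n^k)$ converges for every $n$. The limits form a trajectory from $x$, and it satisfies (5) by lower semicontinuity. □

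**Theorem 2** (General existence result). *Under A1–A5 there is a Borel function $f:X\to A$, with graph in $K$, that generates a trajectory of average cost $\rho$ from every initial state.*

*Proof. Step 1: some state needs no capital.* Fix $\gamma\in(\rho,\rho+1]$ and $\beta\in(\rho,\gamma)$. Some trajectory satisfies $S_N\le\beta T_N$ for all large $N$. By (4), $S_N-\gamma T_N\to-\infty$. So there is a last index $m\ge0$ at which $S_m-\gamma T_m$ is largest, and

$$\sum_{n=m}^{N-1}r_\gamma(x_n,a_n)<0\qquad\text{for every }N>m.$$

Thus $(\gamma,x_m,0)$ is solvent. Also $r_{\rho+1}(x_m,a_m)\le r_\gamma(x_m,a_m)<0$, so A3 places $x_m$ in a bounded set that does not depend on $\gamma$. Let $\gamma\downarrow\rho$ along a sequence for which these states converge, say to $z$. By Lemma 1, $(\rho,z,0)$ is solvent.

*Step 2: every state needs finite capital.* Take a witness for $(\rho,z,0)$. Its second state belongs to $s(K)$. By A4 we can travel from any $x$ to that state and follow the witness from then on. The partial sums of $r_\rho$ along this trajectory are bounded above. Hence

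$$u(x)=\min\{b:(\rho,x,b)\text{ is solvent}\}$$

is finite and nonnegative. By Lemma 1 the minimum is attained, and $u$ has a closed epigraph, so it is lower semicontinuous.

*Step 3: the policy.* Let $a$ be the first action of a witness for $(\rho,x,u(x))$. Deleting the first step leaves a witness for $(\rho,\,s(x,a),\,u(x)-r_\rho(x,a))$. Therefore

$$r_\rho(x,a)+u(s(x,a))\le u(x).\tag{6}$$

For each $x$, let $f(x)$ be any admissible action satisfying (6). Summing (6) along the trajectory that $f$ generates from $x_0$ gives

$$S_N-\rho T_N\le u(x_0)-u(x_N)\le u(x_0).\tag{7}$$

By (4), $T_N\to\infty$. So the average cost is at most $\rho$, and it equals $\rho$ by the definition of $\rho$.

*Measurability.* The Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18) states that if $X$ and $A$ are Polish spaces, and a Borel set $G\subseteq X\times A$ has a nonempty $\sigma$-compact section over every $x$, then $G$ contains the graph of a Borel function. Let $G$ be the set of pairs in $K$ satisfying (6). Both sides of (6) are lower semicontinuous, so $G$ is Borel. Its sections are nonempty and closed in $A$, hence $\sigma$-compact. So $f$ can be chosen Borel. □

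## 4 Existence Proof for Generalized Joint Replenishment

Let $X$, $A$, $K$ and $c$ be as in Section 2, and set

$$\tau(x,a)=\min_{i}\frac{x_i+a_i}{\lambda_i},\qquad s(x,a)=x+a-\lambda\tau(x,a).$$

Every $s(x,a)$ is nonnegative and has a zero coordinate. Trajectories are exactly the infinite schedules that always wait for the next stockout. We first show that nothing is lost by waiting.

**Lemma 2.** *Given a finite or infinite schedule $\{(x_n,a_n,t_n)\}$, keep its orders and put $x_0'=x_0$, $t_n'=\tau(x_n',a_n)$ and $x_{n+1}'=s(x_n',a_n)$. Then, for every $n$,*

$$(x_n',a_n)\in K,\qquad c(x_n',a_n)\le c(x_n,a_n),\qquad\sum_{m<n}t_m'\ge\sum_{m<n}t_m .$$

*Moreover, $x_n'=x_n$ whenever $x_n$ has a zero coordinate.*

*Proof.* Both sequences receive the same orders, so $x_n-x_n'=\lambda d_n$, where $d_n=\sum_{m<n}(t_m'-t_m)$. For $n\ge1$, a zero coordinate of $x_n'$ shows that $d_n\ge0$. Hence $0\le x_n'\le x_n$ for all $n$. The three claims follow, since (1) is nondecreasing in $x$. If $x_n$ has a zero coordinate, that coordinate shows that $d_n\le0$, so $d_n=0$. □

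**Lemma 3.** *Assumptions A4 and A5 hold.*

*Proof.* Choose $\delta>0$ with $\delta\lambda\in X\cap A$. Ordering $\delta\lambda$ in state $0$ forever has average cost $c(0,\delta\lambda)/\delta$, which gives A5.

Now let $x\in X$ and $y\in s(K)$. Ordering $(\delta\lambda-x)^+$ and waiting for time $\delta$ is feasible, and leads from $x$ to $(x-\delta\lambda)^+$. Finitely many such steps reach $0$. Next choose a positive integer $M$ with $y/M\in A$, and order $y/M$ a total of $M$ times with zero waiting times. This gives a finite schedule from $x$ to $y$. Since $y$ has a zero coordinate, Lemma 2 turns it into a path from $x$ to $y$. □

If all storage limits are finite, then $K$ is bounded and A2 and A3 are automatic. Otherwise A3 may fail, because (1) charges nothing for stock already on hand. We repair this by deferring part of the holding charge. Define

$$\phi(x)=(1+H(x))^{3/4},\qquad\hat c(x,a)=c(x,a)+\phi(x)-\phi(s(x,a)).$$

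An exponent below $1$ preserves average costs (Lemma 4), and an exponent above $1/2$ makes large inventories unprofitable (Lemma 5).

**Lemma 4.** *Every trajectory has the same average cost under $\hat c$ as under $c$.*

*Proof.* Since $H(x_{n+1})\le H(x_n+a_n)\le H(x_n)+c(x_n,a_n)$, we have $H(x_N)\le H(x_0)+S_N$. The partial sums $\hat S_N$ of $\hat c$ therefore satisfy

$$|\hat S_N-S_N|=|\phi(x_0)-\phi(x_N)|\le(1+H(x_0)+S_N)^{3/4}.$$

As $S_N\ge NC_\emptyset\to\infty$, it follows that $\hat S_N/S_N\to1$. □

**Lemma 5.** *Assumptions A1–A3 hold for the cost $\hat c$.*

*Proof.* Fix $(x,a)\in K$, and write $y=x+a$, $\tau=\tau(x,a)$ and $s=y-\lambda\tau$. Then

$$H(y)-H(s)=\tfrac{\tau}{2}\,h\cdot(y+s)\ge\tfrac{\tau}{2}\,h\cdot y .$$

The function $t\mapsto(1+t)^{3/4}$ is concave on $\mathbb R_+$, with derivative $\frac34(1+t)^{-1/4}\le1$. Consequently

$$\phi(y)-\phi(x)\le H(y)-H(x)\qquad\text{and}\qquad\phi(y)-\phi(s)\ge\tau g(y),$$

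where

$$g(y)=\frac{3\,h\cdot y}{8\,(1+H(y))^{1/4}} .$$

Combining these two inequalities with (1) gives

$$\hat c(x,a)\ge C_\emptyset+\tau g(y).\tag{8}$$

Coordinates with $h_i=0$ are bounded on $X$. So as $\|y\|\to\infty$ in $X$, the quantities $h\cdot y$, $H(y)$, $\phi(y)$ and $g(y)$ have exact orders $\|y\|$, $\|y\|^2$, $\|y\|^{3/2}$ and $\|y\|^{1/2}$, respectively. Also, a bound on $y$ bounds both $x$ and $a$.

*A1.* The set $K$ is closed, and $\tau$, $s$, $H$ and $\phi$ are continuous. Every $a'$ near $a$ satisfies $\operatorname{supp}(a')\supseteq\operatorname{supp}(a)$, so $C_{\operatorname{supp}(a')}\ge C_{\operatorname{supp}(a)}$. Hence $c$ and $\hat c$ are lower semicontinuous. By (8), $\hat c\ge C_\emptyset>0$.

*A2.* Since $\phi(s)\le\phi(y)$, we have $\hat c-\gamma\tau\ge H(y)-H(x)-\phi(y)-\gamma\tau$. As $\tau=O(\|y\|)$, the right side tends to $+\infty$ if $x$ stays bounded and $\|y\|\to\infty$.

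*A3.* If $\hat c<\gamma\tau$, then (8) forces $g(y)<\gamma$, which bounds $y$. □

*Proof of Theorem 1.* By Lemmas 3–5, the SMDP with cost $\hat c$ satisfies A1–A5. Take $f$ from Theorem 2 and put $J^*=\rho$. By Lemma 4, under the original cost $c$ every trajectory has average cost at least $J^*$, and every trajectory generated by $f$ has average cost exactly $J^*$. By Lemma 2, the lower bound extends to all infinite schedules. The trajectories generated by $f$ are precisely the schedules (3). □

## 5 Infinite Linear Programming

Adelman and Klabjan (2005) deduce existence from strong duality. We close by reversing that order. In the setting of Section 3, their primal program minimizes $\int c\,d\mu$ over finite Borel measures $\mu\ge0$ on $K$ such that

$$\int\tau\,d\mu=1,\qquad\mu\{x\in E\}=\mu\{s(x,a)\in E\}\quad\text{for all Borel }E\subseteq X.\tag{P}$$

Their dual program maximizes $\gamma$ over real numbers $\gamma$ and bounded Borel functions $v$ such that

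$$\gamma\tau(x,a)+v(x)-v(s(x,a))\le c(x,a)\quad\text{for all }(x,a)\in K.\tag{D}$$

**Theorem 3** (Strong duality). *Suppose that A1, A4 and A5 hold, that $K$ is compact, and that the paths in A4 can be chosen to cost at most some constant $B$. Then both programs have optimal solutions, both have value $\rho$, and (D) holds with equality $\mu$-almost everywhere for any optimal pair.*

*Proof.* Compactness gives A2 and A3, so Theorem 2 applies. Along a trajectory satisfying (7), and for large $N$, put

$$\mu_N=\frac1{T_N}\sum_{n<N}\delta_{(x_n,a_n)}.$$

The masses $N/T_N\le(S_N+T_N)/(\epsilon T_N)$ are bounded, so a subsequence converges weakly to some $\mu$. Continuity of $\tau$ gives $\int\tau\,d\mu=1$. For continuous $\psi$ on the compact space $X$,

$$\int[\psi(x)-\psi(s(x,a))]\,d\mu_N=\frac{\psi(x_0)-\psi(x_N)}{T_N}\to0 .$$

Thus $\mu$ satisfies (P). Lower semicontinuity and (7) give $\int c\,d\mu\le\rho$.

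For the dual, let $v_N(x)$ be the least sum of $r_\rho$ over $N$-step paths from $x$, and put $v=\inf_{N\ge0}v_N\le0$. For $N\ge1$, the sublevel sets of $v_N$ are projections of compact subsets of $K^N$, so $v$ is Borel. Prefixing one step to a path shows that $v(x)\le r_\rho(x,a)+v(s(x,a))$, which is (D) with $\gamma=\rho$.

It remains to bound $v$ from below. The sum of $r_\rho$ around a closed path is nonnegative, since otherwise repeating that path would give an average cost below $\rho$. Any nonempty path, with its first step removed, can be closed at cost at most $B$. Hence $v\ge-B-\rho\max_K\tau$.

Finally, integrating (D) against any solution $\mu'$ of (P) gives $\gamma\le\int c\,d\mu'$. So $\mu$ and $(\rho,v)$ are optimal. For any optimal pair, the nonnegative slack in (D) has integral zero. □

The hypotheses of Theorem 3 hold for joint replenishment, with the original cost $c$, when every $\overline X_i$ is finite. In that case $c$ is bounded and the paths in Lemma 3 have uniformly bounded length. They also follow from Assumptions B1–B10 of Adelman and Klabjan (2005), once $A$ is replaced by the projection of $K$ onto it. So Theorems 2 and 3 recover that paper's general existence and duality theorems for deterministic SMDPs. We do not recover its explicit bound on optimal inventories, which Theorem 1 does not need, or the stochastic results of the companion paper.

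## References

Adelman, D. (2003). Price-directed replenishment of subsets: Methodology and its application to inventory routing. *Manufacturing & Service Operations Management*, **5**, 348–371.

Adelman, D. and Klabjan, D. (2005). Duality and existence of optimal policies in generalized joint replenishment. *Mathematics of Operations Research*, **30**, 28–50.

Ata, B., van Eekelen, W., and Zhong, Y. (2025). A computational method for solving the stochastic joint replenishment problem in high dimensions. arXiv:2511.11830.

Bouyer, P., Fahrenberg, U., Larsen, K. G., Markey, N., and Srba, J. (2008). Infinite runs in weighted timed automata with energy constraints. In *Formal Modeling and Analysis of Timed Systems*, Lecture Notes in Computer Science 5215, 33–47. Springer.

Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., and Raskin, J.-F. (2011). Faster algorithms for mean-payoff games. *Formal Methods in System Design*, **38**, 97–118.

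Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Mathematical Journal*, **14**, 305–313.

Federgruen, A. and Zheng, Y. S. (1992). The joint replenishment problem with general joint cost structures. *Operations Research*, **40**, 384–403.

Feinberg, E. A., Kasyanov, P. O., and Zadoianchuk, N. V. (2012). Average cost Markov decision processes with weakly continuous transition probabilities. *Mathematics of Operations Research*, **37**, 591–607.

Hassin, R. and Megiddo, N. (1991). Exact computation of optimal inventory policies over an unbounded horizon. *Mathematics of Operations Research*, **16**, 534–546.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer-Verlag.

Klabjan, D. and Adelman, D. (2006). Existence of optimal policies for semi-Markov decision processes using duality for infinite linear programming. *SIAM Journal on Control and Optimization*, **44**, 2104–2122.

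Peres, Y. (1988). A combinatorial application of the maximal ergodic theorem. *Bulletin of the London Mathematical Society*, **20**, 248–252.

Ralston, D. (2009). Heaviness: An extension of a lemma of Y. Peres. arXiv:0906.4001.

Schäl, M. (1993). Average optimality in dynamic programming with general state space. *Mathematics of Operations Research*, **18**, 163–172.

Sun, D. (2004). Existence and properties of optimal production and inventory policies. *Mathematics of Operations Research*, **29**, 923–934.
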